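\documentclass[peerreview]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\defeq}{\stackrel{\triangle}{=}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\qed}{\hfill$\square$}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Group Testing on Sparse Pooling Graphs: \\ Failure of the Direct Theorem and a Replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The direct theorem of Wadayama (arXiv:1301.7519) gives a condition under which $(l,r,n)$-regular pooling graphs are claimed to recover an i.i.d.\ Bernoulli vector exactly, with arbitrarily small error probability. No simpler proof of this theorem can be given, because it is false, as Aldridge showed in 2018. We refute it in a few elementary lines and determine when its conclusion holds: only without noise and with $l\ge r$, where each object can be tested alone. We then keep the original ensemble and hypothesis and prove a weaker conclusion, with or without noise. A typical set estimator makes a number of errors that, relative to the number of positive objects, is exponentially small in $l$ for a fixed margin per test.
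\end{abstract}

\section{Introduction}

Group testing goes back to Dorfman \cite{Dorfman}, who saw that one negative test on pooled blood clears every member of the pool. In the non-adaptive version all pools are fixed beforehand, so a design is a bipartite graph between objects and tests.

Wadayama \cite{W} studied graphs in which each of $n$ objects has degree $l$ and each test has degree $r$. Objects are positive independently with a fixed probability $p$. His main result, Theorem 3 of \cite{W}, asserts that an explicit inequality in $l,r,p$ makes exact recovery possible with arbitrarily small error probability. His Theorem 4 is the noisy counterpart. (We use the numbering of the arXiv version.)

This paper began as an attempt to simplify the proof of that result. The attempt cannot succeed, since the result is false. Aldridge \cite{Aldridge} proved that any design with fewer than $n$ tests has error probability bounded away from zero. He pointed out the conflict with \cite{W}, and he records that the claim was retracted in \cite{Wcomment}. His proof uses \emph{disguised} objects, all of whose tests contain another positive object; see also Agarwal, Jaggi and Mazumdar \cite{AJM}. Bay, Price and Scarlett \cite{BPS}, building on Coja-Oghlan et al.\ \cite{CGHL}, obtained a strong converse from many independently disguised objects. Gandikota et al.\ \cite{GGJZ} observed that noise prevents exact recovery when each object is in few tests. Our converse proofs use these ideas. For regular graphs they need neither the FKG inequality nor an averaging or pruning step.

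Approximate recovery behaves differently. For Bernoulli designs and $o(n)$ positive objects, Scarlett and Cevher \cite{SC} showed that it is possible at the information-theoretic limit. For doubly regular designs and fixed $p$, Tan, Tan and Scarlett \cite{TTS} analyzed an efficient noiseless decoder with no false positives, whose rate approaches $\ln 2\approx0.693$ bits per test as $p\to0$.

Our main contribution, Theorem \ref{th:direct}, is an approximate recovery guarantee under the hypothesis of \cite{W}, for all $l$ and $r$. One proof covers the noiseless and the noisy system. We have not found this statement in the literature, although its method is classical. It uses Gallager's bound \cite{Gallager}, conditioned on the common part of the true and the estimated set as in Atia and Saligrama \cite{AS}. A comparison with independent labels replaces the generating functions and coefficient asymptotics of \cite{W}.

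Section \ref{sec:prelim} describes the two systems and the original claim. Section \ref{sec:converse} refutes the claim. Section \ref{sec:direct} locates the gap in its proof, proves the replacement, and examines how far the replacement could be improved.

\section{Preliminaries}
\label{sec:prelim}

Logarithms are natural. We write $h$ for binary entropy, $D$ for relative entropy, $wt$ for Hamming weight and $d_H$ for Hamming distance.

\subsection{The noiseless and the noisy system}

The status vector $X\in\{0,1\}^n$ has i.i.d.\ Bernoulli($p$) entries, with $0<p<1/2$. There are $m=ln/r$ tests. Each object has $l$ sockets and each test has $r$. An \emph{$(l,r,n)$-pooling graph} $G$ is one of the $(nl)!$ matchings between object sockets and test sockets. As in \cite{W}, parallel edges are therefore allowed.

The vector $Y=F_G(X)$ lists, for each test, the OR of the objects joined to it. The examiner sees $Z$, obtained by flipping each entry of $Y$ independently with probability $q\in[0,1/2)$. We denote this channel by $W(z|y)$. The system is \emph{noiseless} if $q=0$ and \emph{noisy} otherwise. An estimator $\Phi$ may depend on $G$, and its error probability is $P_e\defeq\Pr[\Phi(Z)\ne X]$. Limits are taken as $n\to\infty$, with $m$ an integer and $l,r,p,q$ fixed.

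\subsection{The original claim}

Put
\begin{equation}
\Lambda\defeq-(l-1)h(p)+\frac lr h(q)-lp\ln(2^{1/r}-1).
\end{equation}
Theorems 3 and 4 of \cite{W}, written there in bits, say that if $\Lambda+\gamma<0$ with $\gamma>0$, then some graph and estimator have $P_e<\gamma$. Decreasing $\gamma$ preserves the hypothesis, so in either unit the assertion is
\begin{equation}\label{eq:claim}
\Lambda<0\quad\Longrightarrow\quad\inf_{n,G,\Phi}P_e=0.
\end{equation}
For $r\ge4$ we have $2^{1/r}-1<1/4$, so $\Lambda<0$ already forces $p<1/2$.

Let $\theta\defeq1-2^{-1/r}$, the prevalence at which the OR of $r$ independent objects is a fair bit. Since $\theta/(1-\theta)=2^{1/r}-1$,
\begin{equation}\label{eq:Lambda}
\Lambda=h(p)-\frac lr\bigl(\ln2-h(q)\bigr)+lD(p\|\theta).
\end{equation}
At prevalence $p$, that OR is zero with probability $w\defeq(1-p)^r$. Its mutual information with its noisy version is
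\begin{equation}
I\defeq h\bigl(w(1-q)+(1-w)q\bigr)-h(q).
\end{equation}
The noisy version has relative entropy $\ln2-h(q)-I$ from a fair bit. By data processing this is at most $rD(p\|\theta)$. Hence
\begin{equation}\label{eq:weaker}
h(p)-\frac lr I\le\Lambda .
\end{equation}

\section{Converse Part Analysis}
\label{sec:converse}

\subsection{Lower bound for the noiseless system}

\begin{theorem}[Failure of exact recovery: noiseless system]\label{th:noiseless}
Let $q=0$ and $l<r$. Every $(l,r,n)$-pooling graph and estimator satisfy $P_e\ge p^{l+1}$. More precisely,
\begin{equation}
P_e\ge1-(1-p^{l+1})^N,\qquad N\defeq\left\lceil\frac{n-m}{lr(l+1)}\right\rceil .
\end{equation}
\end{theorem}
(Proof)
At most $m$ objects are the only member of some test. Let $i$ be one of the other objects, of which there are at least $n-m\ge1$. Choose an object different from $i$ in each test containing $i$. The chosen set $C_i$ has at most $l$ elements, so with probability at least $p^l$ all of them are positive. On this event $Y$ does not depend on $X_i$, and any guess of $X_i$ is wrong with probability at least $p$. Thus $P_e\ge p^{l+1}$.

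For the second bound, note that an object lies in at most $1+l(r-1)\le lr$ of the sets $\{i\}\cup C_i$. Each set therefore meets at most $lr(l+1)$ of them, itself included, and a greedy choice gives $N$ disjoint sets. Call their indices $i$ centers, and condition on all objects that are not centers. If $K$ centers have $C_i$ entirely positive, then $Y$ does not depend on those centers, and the success probability is at most $(1-p)^K$. By disjointness, $\E[(1-p)^K]=\prod_i(1-p^{|C_i|+1})\le(1-p^{l+1})^N$. \qed

Take $(l,r,p)=(3,6,0.08)$, the example in Fig.\ 5 of \cite{W}. We have $h(p)>0.278$ and $-\ln(2^{1/6}-1)<2.11$, so
\[
\Lambda<-0.556+0.24\cdot2.11<-0.04 .
\]
Yet $P_e\ge0.08^4>10^{-5}$ for all $n,G,\Phi$, and $P_e\to1$ as $n\to\infty$. Theorem 3 of \cite{W} thus fails with $\gamma=10^{-5}$. Theorem 6 and Corollary 1 of \cite{W} contain it as a special case, so they fail too.

If $l\ge r$, join object $i$ to test $i$ by $r$ parallel edges for each $i\le n$, and match the remaining sockets arbitrarily. This is individual testing, and $P_e=0$. So for $q=0$ the conclusion of (\ref{eq:claim}) holds exactly when $l\ge r$, whatever the sign of $\Lambda$. If parallel edges are forbidden and $r\ge2$, no object is alone in a test, and the proof gives $P_e\ge p^{l+1}$ for every $l$.

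\subsection{Lower bound for the noisy system}

\begin{theorem}[Failure of exact recovery: noisy system]
Let $q>0$. For all $l,r,n$, every pooling graph and estimator satisfy $P_e\ge pq^l$.
\end{theorem}
(Proof)
Condition on $X_2,\ldots,X_n$, and let $P_b$ be the law of $Z$ when $X_1=b$. Changing $X_1$ changes at most $l$ entries of $Y$, so $P_1\ge q^lP_0$. The probability of misjudging $X_1$ is at least $\sum_z\min\{(1-p)P_0(z),\,pP_1(z)\}\ge pq^l$. \qed

In the example above, $\Lambda$ stays negative for small $q>0$. This refutes Theorem 4 of \cite{W}.

\section{Direct Part Analysis}
\label{sec:direct}

\subsection{Pooling graph ensemble}

From now on $G$ is a uniformly random matching, independent of $X$ and of the noise. The next lemma, a standard use of the method of types, lets us treat the tests as independent.

\begin{lemma}\label{lem:transfer}
Give the objects fixed labels from an alphabet of size at most four, with empirical distribution $\pi$. Let each test socket inherit the label of its object. Let $\nu$ satisfy $D(\pi\|\nu)<\infty$, and let $\Pr_\nu$ refer to the model in which the test sockets instead get i.i.d.\ labels with law $\nu$. Every event $B$ determined by the socket labels and the noise satisfies
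\begin{equation}
\Pr[B]\le(nl+1)^4e^{nlD(\pi\|\nu)}\,{\Pr}_\nu[B].
\end{equation}
\end{lemma}
(Proof)
The inherited labels form a uniformly random sequence of type $\pi$. This is also the law of the i.i.d.\ labels conditioned on having type $\pi$. That condition has probability at least $(nl+1)^{-4}e^{-nlD(\pi\|\nu)}$ \cite[Theorem 11.1.4]{Cover}. \qed

We use the typical set $T\defeq\{x\in\{0,1\}^n:|wt(x)-pn|\le n^{2/3}\}$. It has $e^{nh(p)+o(n)}$ elements, and $\Pr[X\in T]\to1$. Lemma \ref{lem:transfer} gives a short proof of the valid part of the calculation in \cite{W}.

\begin{proposition}\label{prop:fixed}
For each fixed $z\in\{0,1\}^m$, the expected number of $x\in T$ with $d_H(F_G(x),z)\le qm+m^{2/3}$ is at most $e^{n\Lambda+o(n)}$.
\end{proposition}
(Proof)
With i.i.d.\ Bernoulli($\theta$) socket labels, the test results are uniform. Hence $\Pr[F_G(x)=y]\le2^{-m}e^{nlD(p\|\theta)+o(n)}$ for all $x\in T$ and all $y$. Sum over $x$ and over the $e^{mh(q)+o(n)}$ admissible $y$, and use (\ref{eq:Lambda}). \qed

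In passing from its (36) to its (37), the proof in \cite{W} applies such a bound to $z=F_G(X)$. That vector is not fixed: it depends on the same graph. Competitors close to $X$ are far more likely to reproduce it than the bound suggests, as Theorem \ref{th:noiseless} shows. A correct argument must keep track of the overlap with $X$. (We have not seen the text of \cite{Wcomment} and claim no priority for this diagnosis.)

\subsection{Analysis of a single test}

Fix $\rho\in(0,1)$ and put $\sigma\defeq1/(1+\rho)$, so that $\sigma+\rho\sigma=1$. For $v\in[0,1]$ define
\begin{equation}
g(v)\defeq1-\sum_{z\in\{0,1\}}\bigl(vW(z|0)^\sigma+(1-v)W(z|1)^\sigma\bigr)^{1+\rho}.
\end{equation}
Thus $-\ln(1-g)$ is Gallager's function $E_0$. The function $g$ is concave and vanishes at $0$ and $1$, so $g\ge0$.

Part (b) below is the analogue for $g$ of a mutual information inequality familiar from Malyutov's work on screening designs \cite{Malyutov}. It is also related to the tensorization inequality of \cite{LO}. We prove it directly.

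\begin{lemma}\label{lem:g}
(a) $g(w)\ge\rho I-\rho^2$. \quad (b) $w^{1-\kappa}g(w^\kappa)\ge\kappa\,g(w)$ for $0\le\kappa\le1$.
\end{lemma}
(Proof)
(a) Let $Y$ be a bit with $\Pr[Y=0]=w$, let $Z$ be its noisy version, and put $R=W(Z|Y)/P_Z(Z)$. H\"older's inequality gives $(\E[W(z|Y)^\sigma])^{1+\rho}\le P_Z(z)^\rho\,\E[W(z|Y)^{1-\rho}]$. Summing over $z$ yields $1-g(w)\le\E[R^{-\rho}]$. For real $s$, the exponential series gives
\[
e^{-\rho s}-1+\rho s\le\rho^2(e^{|s|}-1-|s|)\le\rho^2(e^s+e^{-s}-2).
\]
Set $s=\ln R$ and take expectations. The claim follows from $\E[\ln R]=I$, $\E[R^{-1}]\le1$ and $\E[R]=\sum_{y,z}P_{Y|Z}(y|z)W(z|y)\le2$.

(b) Put $b_z=W(z|1)^\sigma$ and $c_z=W(z|0)^\sigma-b_z$. Since $g(0)=0$,
\[
\frac{g(w^\kappa)}{w^\kappa}=\int_0^1g'(\tau w^\kappa)\,d\tau
=-(1+\rho)\sum_z\int_0^1c_z(b_z+c_z\tau w^\kappa)^\rho\,d\tau .
\]
Each integrand on the right is convex in $\kappa$. Indeed, if $c_z\ge0$, the expression in parentheses is log-convex. If $c_z<0$, it is nonnegative and concave, and so is its $\rho$-th power. Hence $g(w^\kappa)/w^\kappa$ is concave in $\kappa$. It vanishes at $\kappa=0$, so it is at least $\kappa g(w)/w$. \qed

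A competitor that misses a fraction $\delta\in(0,1]$ of the positive objects is described by the following law on pairs of bits:
\begin{equation}
\nu_\delta(11)=(1-\delta)p,\qquad\nu_\delta(10)=\nu_\delta(01)=\delta p,\qquad\nu_\delta(00)=1-p-\delta p .
\end{equation}

\begin{lemma}\label{lem:test}
Give the $r$ sockets of one test i.i.d.\ labels with law $\nu_\delta$. Let $Y$ and $Y'$ be the ORs of the first and of the second bits. Let $A$ indicate that some label is $11$, and let $Z$ be the noisy version of $Y$. Define
\[
f(A,Y,Z)\defeq\E\left[\left(\frac{W(Z|Y')}{W(Z|Y)}\right)^{\sigma}\,\middle|\,A,Y,Z\right],
\]
with $f=1$ on triples of probability zero. Then $\E[f^\rho]\le1-\delta(\rho I-\rho^2)$.
\end{lemma}
(Proof)
If $A=1$, then $Y=Y'$ and $f=1$. The event $A=0$ has probability $u=(1-p+\delta p)^r$. Given $A=0$, the bits $Y$ and $Y'$ have a common law $Q$, with $Q(0)=v\defeq w/u$. They both vanish with conditional probability $(1-p-\delta p)^r/u\le v^2$, so their covariance is nonpositive. Therefore
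\[
t_y\defeq\Pr[Y'=y\mid A=0,Y=y]\le Q(y),\qquad y=0,1 .
\]
We have $\E[f^\rho\mid A=0,Y=y]=\varphi_y(t_y)$, where
\[
\varphi_y(t)\defeq\sum_zW(z|y)^\sigma\bigl(tW(z|y)^\sigma+(1-t)W(z|1-y)^\sigma\bigr)^\rho .
\]
By Jensen's and H\"older's inequalities, for $t\in[0,1]$,
\[
\varphi_y(t)\le\sum_zW(z|y)^\sigma\bigl(tW(z|y)+(1-t)W(z|1-y)\bigr)^{\rho\sigma}\le1=\varphi_y(1).
\]
Since $\varphi_y$ is concave and is largest at $1$, it is nondecreasing on $[0,1]$. It follows that
\[
\E[f^\rho]\le1-u+u\sum_yQ(y)\varphi_y(Q(y))=1-u\,g(v).
\]
Finally, $w\le v\le w^\delta$, because
\[
\frac1v=\Bigl(1+\frac{\delta p}{1-p}\Bigr)^r\ge\Bigl(1+\frac p{1-p}\Bigr)^{\delta r}=w^{-\delta}.
\]
So $v=w^\kappa$ and $u=w^{1-\kappa}$ for some $\kappa\in[\delta,1]$. Lemma \ref{lem:g} gives $u\,g(v)\ge\delta g(w)\ge\delta(\rho I-\rho^2)$. \qed

\subsection{Analysis of the estimation error}

The estimator of \cite{W} gives up when several typical vectors fit the observation. Ours picks one of them.

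\begin{definition}[Typical set estimator]
Let $\Phi_G(z)$ be any $x\in T$ that minimizes $d_H(F_G(x),z)$.
\end{definition}

\begin{theorem}[Achievability of approximate recovery: both systems]\label{th:direct}
Let $\gamma>0$ satisfy $\Lambda+\gamma<0$, or more generally
\begin{equation}\label{eq:hyp}
h(p)+\gamma\le\frac lr I .
\end{equation}
Put $\varepsilon\defeq\exp\bigl(-r\gamma^2/(6lp)\bigr)$. Then
\begin{equation}
\Pr\bigl[d_H(\Phi_G(Z),X)>5\varepsilon pn\bigr]\to0 .
\end{equation}
The probability includes the choice of $G$, so the same holds for some deterministic sequence of graphs.
\end{theorem}
(Proof)
By (\ref{eq:weaker}) we may assume (\ref{eq:hyp}). Take $\rho=r\gamma/(2l)$. Then $\rho\le I/2<1/2$.

Condition on $X=x\in T$, and let $k=wt(x)$. Fix a subset $U$ of the support of $x$, of size $(1-\delta)k$ with $2\varepsilon\le\delta\le1$. Let $\mathcal C$ be the set of $x'\in T$ whose support meets that of $x$ exactly in $U$, and let $M=|\mathcal C|$. We bound the probability that the output lies in $\mathcal C$, and may assume $M\ge1$. All error terms below are uniform in $x$, $U$ and $x'$.

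For $x'\in\mathcal C$ write $Y'=F_G(x')$. Since $q<1/2$, the output can be $x'$ only on the event
\[
B_{x'}\defeq\Bigl\{\prod_jW(Z_j|Y'_j)\ge\prod_jW(Z_j|Y_j)\Bigr\}.
\]
Let $A_j$ indicate that test $j$ meets $U$, and put $L\defeq\prod_jf(A_j,Y_j,Z_j)$, with $f$ from Lemma \ref{lem:test}. The variable $L$ is the same for all $x'\in\mathcal C$, so
\begin{equation}\label{eq:split}
\Pr[\Phi_G(Z)\in\mathcal C]\le\Pr[ML>1]+\sum_{x'\in\mathcal C}\Pr[B_{x'},\,ML\le1].
\end{equation}

Label object $i$ by $(x_i,x'_i)$. The labels $11$, $10$ and $01$ occur $(1-\delta)k$, $\delta k$ and $\delta k+O(n^{2/3})$ times. As $\delta\ge2\varepsilon$ and $p<1/2$, the type $\pi$ satisfies $\pi\le(1+o(1))\nu_\delta$ in each coordinate. Thus $D(\pi\|\nu_\delta)=o(1)$. By Lemma \ref{lem:transfer}, each probability in (\ref{eq:split}) is at most $e^{o(n)}$ times its value in the i.i.d.\ model; for the first one, use any $x'\in\mathcal C$.

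In the i.i.d.\ model the tests are independent. By Markov's inequality, $B_{x'}$ has probability at most $L$ given all the triples $(A_j,Y_j,Z_j)$. Using $\min\{1,s\}\le s^\rho$ and Lemma \ref{lem:test}, we get
\begin{equation}\label{eq:class}
\Pr[\Phi_G(Z)\in\mathcal C]\le e^{o(n)}\,\E_{\nu_\delta}[\min\{1,ML\}]
\le M^\rho e^{-m\delta(\rho I-\rho^2)+o(n)}.
\end{equation}

It remains to count. By $\binom ab\le(ea/b)^b$, there are at most $\exp(n\delta p\ln(e/\delta)+o(n))$ sets $U$ with a given $\delta$. A member of $\mathcal C$ is specified by $\delta k+O(n^{2/3})$ of the $n-k$ negative objects, so
\[
\ln M\le n\delta p\ln\frac{e(1-p)}{\delta p}+o(n)\le n\delta\Bigl(h(p)+p\ln\frac1\delta\Bigr)+o(n).
\]
The second step uses $p+\ln(1-p)\le0$. The sum of (\ref{eq:class}) over all $U$ with this $\delta$ is therefore at most $e^{n\delta J+o(n)}$, where
\begin{align*}
J&=p+(1+\rho)p\ln\frac1\delta+\rho\Bigl(h(p)-\frac lrI\Bigr)+\frac lr\rho^2\\
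&\le p+\frac32p\ln\frac1{2\varepsilon}-\frac{r\gamma^2}{4l}
=p\Bigl(1-\frac32\ln2\Bigr)<0 .
\end{align*}
There are at most $n$ values of $\delta$, each at least $2\varepsilon$. Hence, with probability tending to one, the output misses fewer than $2\varepsilon k$ positive objects. (If $2\varepsilon>1$ this is automatic.) Its weight differs from $k$ by at most $2n^{2/3}$. Its distance from $x$ is then at most $4\varepsilon k+2n^{2/3}\le5\varepsilon pn$ for large $n$. Since $\Pr[X\in T]\to1$, the theorem follows. \qed

\begin{corollary}\label{cor}
If $\Lambda\le-\eta\,l/r$ with $\eta>0$, then $\Phi_G$ misclassifies at most $5e^{-\eta^2l/17}pn$ objects with probability tending to one.
\end{corollary}
(Proof)
From $\Lambda<0$ we get $-p\ln(2^{1/r}-1)<h(p)\le p\ln(e/p)$. Hence $p<e(2^{1/r}-1)\le e/r$. By (\ref{eq:weaker}), condition (\ref{eq:hyp}) holds with $\gamma=\eta l/r$. Then $\varepsilon=e^{-\eta^2l/(6rp)}$, and $6rp<6e<17$. \qed

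\subsection{Threshold bounds}

We close by comparing the hypothesis and the conclusion with what is possible. The expected number of tests containing a repeated object is at most $m\binom r2(l-1)/(nl-1)=O(1)$, so such tests are negligible below.

First, condition (\ref{eq:hyp}) is nearly necessary. Suppose an estimator misclassifies at most $\xi pn+o(n)$ objects on average, with $0<\xi\le1$. Fano's inequality for each bit and the concavity of $h$ give $H(X|Z,G)\le nh(\xi p)+o(n)$. Subadditivity of entropy gives $I(X;Z|G)\le mI+O(1)$. Therefore
\begin{equation}
\frac lrI\ge h(p)-h(\xi p)\ge\Bigl(1-\xi\ln\frac{e^2}\xi\Bigr)h(p).
\end{equation}
The last step uses $h(\xi p)\le\xi p\ln(e/(\xi p))$ and $\max\{p,\,p\ln(1/p)\}\le h(p)$. The factor in front of $h(p)$ tends to one as $\xi\to0$.

Second, decay faster than exponential in $l$ is impossible in general. An object whose $l$ tests each contain $r$ distinct objects is disguised with probability at least $(1-(1-p)^{r-1})^l$ \cite[Lemma 4]{Aldridge}. For $p\ge\theta$ and $r\ge2$ this is at least $(1-2^{-1/2})^l>4^{-l}$. Every estimator then misclassifies at least $(1-o(1))4^{-l}pn$ objects on average.

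As an example, let $C=\ln2-h(q)$ be the capacity of the noise channel, and fix $\eta\in(0,C)$. Take $p=\theta$ and $l=\lceil rh(p)/(C-\eta)\rceil$. Corollary \ref{cor} applies by (\ref{eq:Lambda}). As $r\to\infty$, the degree $l$ grows like a constant times $\ln r$, so the relative error tends to zero while $m/n\sim h(p)/(C-\eta)$. Without noise, the rate is thus arbitrarily close to one bit per test. This exceeds the rate in \cite{TTS}, at the price of two-sided errors and an exhaustive search.

\section{Conclusion}

The exact recovery claimed in \cite{W} is impossible whenever there is noise or there are fewer tests than objects. The quantity $\Lambda$ still has a meaning. It bounds the expected number of typical vectors that explain a fixed observation, and a negative value gives the approximate recovery of Theorem \ref{th:direct}.

That theorem is weaker than the original claim, and its constants are not optimized. It is informative for large $l$ and gives nothing for small pairs such as $(l,r)=(3,6)$. We have not determined the least achievable fraction of errors for such pairs.

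\end{document}
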